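# Estimating Tree Logit Models from Rankings: An Exact Likelihood and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

The multinomial logit model is fitted to ranked data through the exploded logit formula. We construct such a formula for every tree logit model whose dissimilarity parameters do not increase away from the root. A backtracking walk generates a distribution over rankings whose top product in every offer set follows the tree logit exactly. The probability of a top-$k$ list is obtained by running the usual recursion on triangular matrices, in $O(n+Hk^3)$ operations for $n$ products and height $H$. The walk also yields a monotone estimation method with closed-form updates for all parameters.

Our distribution differs from the classical one with additive shocks. For the classical one, we prove a sharp threshold in the ratio of a nest's dissimilarity parameter to its parent's. If all ratios are at most $1/2$, ranking probabilities are log-concave in the mean utilities and, for polynomially bounded parameters, admit a fully polynomial randomized approximation scheme. For every fixed rational ratio in $(1/2,1)$, they are NP-hard to approximate within an exponential factor on trees of height three. For the same ratios, maximizing the likelihood of first and second choices over the mean utilities alone is NP-hard on trees of height two.

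*Key words:* tree logit, rank-ordered data, parameter estimation, computational complexity

## 1. Introduction

The tree logit model of McFadden (1978, 1981) describes customers who substitute more readily within a product category than across categories. Some of the most direct evidence on substitution comes from rankings. A diner who lists tuna first and fatty tuna second has told us what she would order if the tuna ran out. Surveys, school applications and second-choice questions all produce such lists.

Under the multinomial logit (MNL) model, the probability of a list is a product of MNL choice probabilities. This is the exploded logit, or Plackett–Luce, formula (Plackett 1975, Beggs et al. 1981). To our knowledge, there is no comparable formula for general tree logit models.

The gap is visible in Jagabathula et al. (2022), the starting point of this paper. They construct tree logit utilities from independent shocks on the tree and develop a majorization-minimization (MM) method for choice data. Their real data are 5,000 top-ten rankings, which they convert into five million simulated single choices before fitting the model.

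We ask two questions. When can ranking probabilities be computed under the classical construction? And is there another distribution over rankings, with exactly the same choice probabilities, under which they can always be computed?

### 1.1 Contributions

Throughout, the tree is known, and the ratio $\alpha_j$ of each nest's dissimilarity parameter to its parent's lies in $(0,1]$.

**An exploded formula for tree logit models.** We show that the tree logit is exactly the choice rule of a customer who browses the tree and leaves nest $j$ after her $m$th look with probability $\alpha_j/m$. The order in which she meets the products is a ranking. Its probabilities come from the tree logit recursion with each scalar replaced by a matrix (Theorem 3.2). The result extends to cross-nested logit and network generalized extreme value (GEV) models (Corollary 3.4).

**Closed-form updates for all parameters.** We obtain a monotone MM method for lists of any length, provided each product is listed at least once (Theorem 4.1). It uses no step size, projection or line search. This applies also to ordinary choice data, for which the method of Jagabathula et al. (2022) updates the dissimilarity parameters through a projected line search. We do not claim convergence to a global optimum.

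**A sharp threshold for the classical construction.** If every ratio is at most $1/2$ or equal to $1$, the classical ranking likelihood is log-concave in the mean utilities. For polynomially bounded parameters it can also be approximated in randomized polynomial time (Theorem 5.1).

At every rational ratio in $(1/2,1)$, log-concavity fails and approximation becomes NP-hard (Theorem 5.2). Thus, unless P = NP, a formula that is efficient for all tree logit models must give up additive shocks. The same threshold separates convex from NP-hard estimation of the mean utilities from first and second choices, whichever distribution over rankings is used.

### 1.2 Literature Review

For single choices, the log-likelihood is concave in the mean utilities at all admissible dissimilarity parameters (Daganzo and Kusnic 1993). Recent estimation methods for this setting include Jagabathula et al. (2022), Pham et al. (2025) and Pham and Mai (2026). The additive construction appears in Cardell (1997), Galichon (2020) and Jagabathula et al. (2022). Luparello (2026) derives nested logit shares from a different sequential process, in which shocks are revealed stage by stage.

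Rankings of three products are determined by choice probabilities; see Dagsvik and Liu (2009). For longer lists, one can apply a choice model repeatedly to the remaining products (Ragain and Ugander 2018). Section 2.2 shows why this does not preserve the tree logit's choice probabilities. Falmagne (1978) constructs a distribution over rankings for any random utility model, using alternating sums over exponentially many subsets of a fixed universe.

Several of our tools are borrowed. Ranking by first visits underlies the Markov chain choice model (Berbeglia 2016), for which Şimşek and Topaloglu (2018) give an expectation-maximization (EM) algorithm. Our stopping rule generates the distribution of Sibuya (1979). Its link to fractional powers of Markov generators is Bochner's subordination, and Mai and Scherer (2009) use a related idea to build copulas. Our update follows the principle of Baum and Eagon (1967) and Dempster et al. (1977).

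Simon (2011) proved that the logarithm of a positive $\alpha$-stable variable has a log-concave density exactly when $\alpha\le1/2$. The tractable side of our threshold combines his theorem with standard convexity tools. The hard side rests on a separate three-product calculation.

### 1.3 Organization and Notation

Section 2 formulates the problem. Sections 3, 4 and 5 present the formula, the estimation method and the threshold. Section 6 concludes, and the longer proofs are in the appendices.

We write $\mathsf{pa}(i)$ for the parent of node $i$, and $\mathsf{path}(\mathsf{root},\ell]$ for the nodes from the root to $\ell$, excluding the root. Operation counts treat scalar arithmetic, exponentials and logarithms as single operations. For running times in bits, parameters are rational. The *size* $\sigma$ of an instance is its input length plus $\max_\ell|\mu_\ell|+1/\min_j\lambda_j$, where $\boldsymbol\mu$ and $\boldsymbol\lambda$ are defined next.

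## 2. Overview and Problem Formulation

### 2.1 The Tree Logit Model

The products $\mathcal N=\{1,\dots,n\}$ are the leaves of a rooted tree of height $H$, in which each non-leaf node has at least two children. A *nest* is a non-leaf node other than the root.

Product $\ell$ has mean utility $\mu_\ell$. The dissimilarity parameters satisfy $\lambda_{\mathsf{root}}=1$ and $0<\lambda_j\le\lambda_{\mathsf{pa}(j)}$, and we set $\alpha_j=\lambda_j/\lambda_{\mathsf{pa}(j)}$. For a leaf, we put $\lambda_\ell=\lambda_{\mathsf{pa}(\ell)}$, so that $\alpha_\ell=1$.

For an offer set $S$, define
$$G_\ell(S)=e^{\mu_\ell/\lambda_\ell}\,\mathbb 1\{\ell\in S\},\qquad G_j(S)=\sum_{i\in\mathsf{Children}(j)}G_i(S)^{\alpha_i}.\tag{1}$$
Product $\ell\in S$ is chosen with probability
$$\mathbb P_\ell(S)=\prod_{i\in\mathsf{path}(\mathsf{root},\ell]}\frac{G_i(S)^{\alpha_i}}{G_{\mathsf{pa}(i)}(S)}.\tag{2}$$

### 2.2 Distributions over Rankings

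A *law* is a distribution over rankings of $\mathcal N$. It *rationalizes* the model if, for every nonempty $S$, the highest-ranked product in $S$ has distribution (2).

A *list* is a sequence $\pi=(\pi_1,\dots,\pi_k)$ of distinct products in $S$. We write $\mathbb P(\pi\mid S)$ for the probability that these are the top $k$ products of $S$, in this order.

Product $b$ is first in $S\setminus\{a\}$ exactly when it is first in $S$ or second behind $a$. Every rationalizing law therefore satisfies
$$\mathbb P\big((a,b)\mid S\big)=\mathbb P_b(S\setminus\{a\})-\mathbb P_b(S).\tag{3}$$
Applying (2) repeatedly would give $\mathbb P_a(S)\,\mathbb P_b(S\setminus\{a\})$ instead. The two expressions agree only under proportional substitution, which is what the tree logit is designed to relax.

The classical *additive law* ranks the products by
$$U_\ell=\mu_\ell+\sum_{i\in\mathsf{path}(\mathsf{root},\ell]}\lambda_{\mathsf{pa}(i)}Y_i,\tag{4}$$
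with independent shocks $Y_i$. At a leaf, $Y_\ell$ is standard Gumbel. At a nest, $Y_j=\alpha_j\log Z_j$, where $\mathbb E e^{-tZ_j}=e^{-t^{\alpha_j}}$. Thus $Y_j=0$ if $\alpha_j=1$, and otherwise $Y_j$ has a positive density on $\mathbb R$.

We use three known facts (Galichon 2020; Jagabathula et al. 2022, Theorem 2.1 and Appendix A):

- The additive law rationalizes the model.
- Each $U_\ell-\mu_\ell$ is standard Gumbel.
- For a nest $j$, the sum $Y_j+\alpha_j\xi$ is standard Gumbel when $\xi$ is an independent standard Gumbel variable.

Other additive shocks give nothing new. Suppose that utilities $\mu_\ell+\varepsilon_\ell$, with the distribution of $\boldsymbol\varepsilon$ fixed, produce (2) for all $\boldsymbol\mu$. Then $\mathbb P_n(\mathcal N)$, as a function of $\boldsymbol\mu$, determines the joint distribution of the differences $\varepsilon_\ell-\varepsilon_n$, and hence the law.

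### 2.3 The Parameter Estimation Problem

The data are pairs $(S^q,\pi^q)$ for $q=1,\dots,Q$, and the lists may have different lengths. Given a rationalizing law for each parameter value, we wish to minimize
$$\mathsf{NegLog}=-\frac1Q\sum_{q=1}^Q\log\mathbb P(\pi^q\mid S^q).$$
By (3), the choice of law is immaterial when all lists have length at most two.

## 3. The Exploded Tree Logit

### 3.1 A Backtracking Walk

Let $\psi_i=G_i(\mathcal N)^{\alpha_i}/G_{\mathsf{pa}(i)}(\mathcal N)$ be the branching probabilities when all products are offered.

**Definition 3.1 (Backtracking Walk)** A *descent* from a non-leaf node selects a child $i$ with probability $\psi_i$ and *visits* it. A visit to a leaf records that product. A visit to a nest $j$ is a sequence of independent descents from $j$, which ends after the $m$th with conditional probability $\alpha_j/m$. The customer makes descents from the root indefinitely. The *walk law* ranks products in the order in which they are first recorded.

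Let $M$ be the number of descents in a visit to a nest with ratio $\alpha$. Then $\mathbb P(M>m)=\prod_{r=1}^m(1-\alpha/r)$, which tends to zero. Hence, almost surely, every visit ends and every product is eventually recorded. The binomial series gives
$$\sum_{m\ge0}z^m\prod_{r=1}^m\Big(1-\frac\alpha r\Big)=(1-z)^{\alpha-1},\qquad \mathbb Ez^M=1-(1-z)^\alpha,\tag{5}$$
for $|z|<1$. The second identity also holds at $z=1$.

### 3.2 The Formula

Fix $S$ and a list $\pi$ of length $k$, and let $R_t=S\setminus\{\pi_1,\dots,\pi_{t-1}\}$. For each product $\ell$, define a $(k+1)\times(k+1)$ matrix $X_\ell$ by
$$X_\ell(t,t)=\mathbb 1\{\ell\in R_t\},\qquad X_\ell(t,t+1)=-\mathbb 1\{\ell=\pi_t\},\qquad t=1,\dots,k,$$
with all other entries zero. Now run (1) on matrices:
$$\mathbf G_\ell=e^{\mu_\ell/\lambda_\ell}X_\ell,\qquad \mathbf G_j=\sum_{i\in\mathsf{Children}(j)}\mathbf G_i^{\alpha_i}.\tag{6}$$
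A power of a diagonalizable matrix with non-negative eigenvalues is defined by raising the eigenvalues to that power.

**Theorem 3.2 (Exploded Tree Logit Formula)** *For every tree logit model, offer set $S$ and list $\pi$ of length $k$:*

*(a) Each $\mathbf G_j$ is diagonalizable with non-negative eigenvalues. The triangular system $\mathbf G_{\mathsf{root}}\,\mathbf p=\mathbf 0$, $p_{k+1}=1$, has a unique solution, and under the walk law*
$$\mathbb P(\pi\mid S)=p_1.$$

*(b) The walk law rationalizes the model.*

*(c) The value $p_1$ can be computed in $O(n+Hk^3)$ operations, and to relative error $2^{-b}$ in time polynomial in $\sigma$ and $b$.*

*Proof:* We first describe the matrices. For a node $j$, divide $\{1,\dots,k+1\}$ into intervals by cutting between $t$ and $t+1$ whenever $\pi_t$ is not in the sub-tree of $j$. We claim that $\mathbf G_j$ is upper triangular, is block diagonal with respect to these intervals, and has diagonal
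$$\big(G_j(R_1),\dots,G_j(R_k),0\big).$$
This diagonal strictly decreases within each block, so the claim implies that $\mathbf G_j$ is diagonalizable.

The claim is clear at leaves. It passes from the children $i$ to their parent because $\mathbf G_i^{\alpha_i}$ is a polynomial in $\mathbf G_i$, and the intervals of a child refine those of its parent. The first $k$ diagonal entries of $\mathbf G_{\mathsf{root}}$ are positive, so the system has a unique solution.

Next, track the walk with a state in $\{1,\dots,k+1\}\cup\{\mathsf{fail}\}$, starting at $1$. In state $t\le k$:

- recording a product outside $R_t$ changes nothing;
- recording $\pi_t$ leads to $t+1$;
- recording any other product leads to $\mathsf{fail}$.

The states $k+1$ and $\mathsf{fail}$ are absorbing. Then $\mathbb P(\pi\mid S)$ is the probability of reaching $k+1$.

Let $D_j$ and $V_j$ be the transition matrices on $\{1,\dots,k+1\}$ of one descent from $j$ and one visit to $j$. We show by induction that
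$$I-D_j=\frac{\mathbf G_j}{G_j(\mathcal N)}\quad(j\text{ not a leaf}),\qquad I-V_j=\Big(\frac{\mathbf G_j}{G_j(\mathcal N)}\Big)^{\alpha_j}\quad(j\ne\mathsf{root}).\tag{7}$$
At a leaf, $V_\ell=I-X_\ell$, as required. At a non-leaf node,
$$I-D_j=\sum_i\psi_i(I-V_i)=\sum_i\frac{\mathbf G_i^{\alpha_i}}{G_j(\mathcal N)}=\frac{\mathbf G_j}{G_j(\mathcal N)}.$$
In particular, $D_j$ is diagonalizable with eigenvalues in $[0,1]$. At a nest, the number of descents is independent of their outcomes, so (5) gives
$$V_j=\mathbb E\,D_j^M=I-(I-D_j)^{\alpha_j}.$$
This proves (7).

The probabilities of reaching $k+1$ from the various states satisfy $\mathbf p=D_{\mathsf{root}}\mathbf p$ and $p_{k+1}=1$. By (7), this is the system in (a).

For (b), take $\pi=(\ell)$. At a node $i$ whose sub-tree contains $\ell$,
$$\mathbf G_i=G_i(S)\begin{pmatrix}1&-r_i\\0&0\end{pmatrix}$$
for some number $r_i$, with $r_\ell=1$. At all other nodes, $\mathbf G_i$ is diagonal. The displayed $2\times2$ matrix is idempotent, so taking a power changes only the scalar factor. Hence
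$$r_{\mathsf{pa}(i)}=r_i\,\frac{G_i(S)^{\alpha_i}}{G_{\mathsf{pa}(i)}(S)},$$
and $p_1=r_{\mathsf{root}}$ equals (2).

Part (c) is proved in Appendix A. ■

The walk law retains three properties of the exploded logit.

First, it reduces to that law when all ratios equal one. The matrix $\mathbf G_{\mathsf{root}}$ is then bidiagonal, and $p_1=\prod_t\big(e^{\mu_{\pi_t}}/\sum_{\ell\in R_t}e^{\mu_\ell}\big)$.

Second, $X_\ell=0$ for $\ell\notin S$. The ranking of $S$ therefore has the same distribution whatever other products exist.

Third, raising $\mu_\ell$ can be coupled so that $\ell$ moves weakly up and the other products keep their order. To see this, give $\ell$ a new sibling $\ell'$ whose weight is the increase in $e^{\mu_\ell/\lambda_\ell}$. Ignoring $\ell'$ gives the old law, by the second property. Identifying $\ell'$ with $\ell$ gives the new walk.

**Example 3.3 (Two Nests)** Take nests $\{a,a'\}$ and $\{b,b'\}$ with ratio $\alpha$ and zero utilities, and let $\gamma=2^\alpha$. For $\pi=(a,b,a')$,
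$$\mathbf G_{\mathsf{root}}=\begin{pmatrix}2\gamma&1-\gamma&0&0\\0&1+\gamma&1-\gamma&0\\0&0&2&-1\\0&0&0&0\end{pmatrix},\qquad \mathbb P(\pi\mid\mathcal N)=\frac{(\gamma-1)^2}{4\gamma(1+\gamma)}.$$
This equals $1/24$ at $\alpha=1$ and vanishes as $\alpha\to0$.

A network GEV model (Daly and Bierlaire 2006) replaces the tree with a rooted acyclic graph. Arcs have weights $w_{ji}>0$, and $\lambda$ does not increase along arcs. The recursion is $G_j=\sum_iw_{ji}G_i^{\lambda_i/\lambda_j}$, and a choice moves from $j$ to $i$ with probability $w_{ji}G_i(S)^{\lambda_i/\lambda_j}/G_j(S)$. The cross-nested logit is a special case.

**Corollary 3.4 (Network GEV Models)** *Every such model is rationalized by a law whose list probabilities are given by Theorem 3.2(a), with $\mathbf G_j=\sum_iw_{ji}\mathbf G_i^{\lambda_i/\lambda_j}$. Computing one takes $O(k^3)$ operations per arc.*

*Proof:* Use the branching probabilities for $S=\mathcal N$, and let a visit to $i$ entered from $j$ use the ratio $\lambda_i/\lambda_j$. Read "in the sub-tree of $j$" as "reachable from $j$." Each $X_\ell$ has eigenvalues $0$ and $1$, so it equals its own positive powers. The induction for (7) is then unchanged. For $k=1$, it gives
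$$r_j=\sum_i\frac{w_{ji}G_i(S)^{\lambda_i/\lambda_j}}{G_j(S)}\,r_i,$$
which is the model's choice recursion. Each arc requires one matrix power, computed as in Appendix A. ■

## 4. An MM Method with Closed-Form Updates

We estimate the walk law in its own coordinates, $\theta=(\boldsymbol\psi,\boldsymbol\alpha,\boldsymbol\beta)$, where $\beta_j=1-\alpha_j$. The coordinates fall into *groups* that each sum to one: the $\psi_i$ of a set of siblings, and the pair $(\alpha_j,\beta_j)$ of a nest.

Every positive $\theta$ of this form is a tree logit model. Indeed, substitution in (1) shows that it arises from
$$\lambda_j=\prod_{i\in\mathsf{path}(\mathsf{root},j]}\alpha_i,\qquad \mu_\ell=\sum_{i\in\mathsf{path}(\mathsf{root},\ell]}\lambda_{\mathsf{pa}(i)}\log\psi_i.$$

The update uses a particular extension of the likelihood to points where the groups do not sum to one. Fix $(S,\pi)$. Call a state $t$ *live* for $j$ if $t\le k$ and $R_t$ meets the sub-tree of $j$. The live states form an initial interval.

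Put $V_\ell=I-X_\ell$. At a non-leaf node $j$, let $[A_j\ \ B_j]$ be the live rows of $\sum_i\psi_iV_i$, with $A_j$ containing the live columns. Define
$$V_j=\begin{pmatrix}\frac{\alpha_j}{1-\beta_j}\big(I-(I-A_j)^{1-\beta_j}\big)&(I-A_j)^{-\beta_j}B_j\\0&I\end{pmatrix},\qquad L(\theta)=\big[(I-A_{\mathsf{root}})^{-1}B_{\mathsf{root}}\big]_1,\tag{8}$$
where $j$ is a nest, and $V_j=I$ if no state is live. Write $L^q$ for this function for observation $q$.

**Initialization:** Choose a positive $\theta^{(0)}$ whose groups sum to one.

**Step 1: Compute the counts.** For each coordinate $e$ and group $g$, evaluate at $\theta^{(s)}$
$$N_e=\frac{\theta_e}{Q}\sum_{q=1}^Q\frac{\partial\log L^q}{\partial\theta_e},\qquad N_g=\sum_{e\in g}N_e.$$

**Step 2: Normalize.** For $e\in g$, set $\theta^{(s+1)}_e=N_e/N_g$. Leave the group unchanged if $N_g=0$.

Let $\nabla_g$ denote the gradient with respect to the logits of group $g$, that is, with respect to $(u_e)_{e\in g}$ when $\theta_e\propto\exp(u_e)$.

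**Theorem 4.1 (Improvement via Closed-Form Updates)** *Suppose that every product appears in at least one list. Then every iterate is a tree logit model with $0<\lambda_j<\lambda_{\mathsf{pa}(j)}$ at all nests, and under the walk law*
$$\mathsf{NegLog}(\theta^{(s)})-\mathsf{NegLog}(\theta^{(s+1)})\ \ge\sum_{g:\,N_g>0}\frac{\|\nabla_g\mathsf{NegLog}(\theta^{(s)})\|_1^2}{2N_g}.$$
*An iterate is a fixed point if and only if it is stationary. An iteration costs $O(n+Hk^3)$ operations per list of length $k$.*

The proof is in Appendix B. Since $\mathsf{NegLog}\ge0$, the smallest right-hand side among the first $t$ iterations is at most $\mathsf{NegLog}(\theta^{(0)})/t$. This requires no lower bound on $\boldsymbol\lambda$. The measure is weighted by the counts, so it is not directly comparable with the one in Jagabathula et al. (2022).

## 5. A Threshold for the Additive Law

We now return to the classical law (4).

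**Theorem 5.1 (At or Below One Half)** *Suppose that $\alpha_j\in(0,1/2]\cup\{1\}$ at every nest. Under the additive law, for every $S$ and $\pi$:*

*(a) $\log\mathbb P(\pi\mid S)$ is concave in $\boldsymbol\mu$.*

*(b) A randomized algorithm approximates $\mathbb P(\pi\mid S)$ within a factor $1\pm\epsilon$, with probability at least $3/4$, in time polynomial in $\sigma$ and $1/\epsilon$.*

**Theorem 5.2 (Above One Half)**

*(a) If some nest has $\alpha_j\in(1/2,1)$, there is a list of two out of three products whose log-probability is not concave in $\boldsymbol\mu$, under any choice of rationalizing laws.*

*Now fix a rational $\alpha\in(1/2,1)$ and give every nest this ratio. There is a $c>0$ for which the following problems are NP-hard:*

*(b) approximating the probability of a complete ranking under the additive law within a factor $e^{cn}$, on trees of height three with $\max_\ell|\mu_\ell|=O(n^2)$;*

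*(c) approximating $\inf_{\boldsymbol\mu}\mathsf{NegLog}$ within additive error $c$, on trees of height two, with offer sets of size at most three and lists of length at most two.*

The proofs are in Appendices C and D. Part (c) holds for every choice of rationalizing laws. It shows that adding second choices can turn the convex problem of Daganzo and Kusnic (1993) into an NP-hard one, even when the dissimilarity parameters are known.

All three parts rest on one calculation. Place a nest $\{a,a'\}$ with ratio $\alpha<1$ and a product $b$ under the root, with $\mu_a=\mu_{a'}=\mu_b+\log y$. Let $\gamma=2^\alpha$ and $\kappa=\gamma/(2-\gamma)$. By (3), the ranking $a,a',b$ has probability
$$F(y)=\frac{y}{1+y}-\frac{\gamma y/2}{1+\gamma y}=\Big(1-\frac\gamma2\Big)\frac{y(1+\kappa y)}{(1+y)(1+\gamma y)}.\tag{9}$$
For $\delta>0$, define the even function
$$\varphi_\delta(t)=\log F(\delta e^t)+\log F(\delta e^{-t}).$$

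**Lemma 5.3 (Two Peaks)** *Let $\alpha\in(1/2,1)$. The functions $\log F(e^t)$ and $\varphi_\delta(t)$ are $2$-Lipschitz. For all small $\delta$, there is a $d(\delta)>0$ such that $\varphi_\delta$ strictly increases on $[0,d(\delta)]$ and strictly decreases on $[d(\delta),\infty)$. Moreover, $d(\delta)\to\infty$ as $\delta\to0$.*

*Proof:* We have $\kappa>\gamma>1$. With $y=e^t$, the derivative of $\log F(e^t)$ is
$$1+\frac{\kappa y}{1+\kappa y}-\frac{y}{1+y}-\frac{\gamma y}{1+\gamma y}\in(0,2).$$
This gives both Lipschitz bounds.

Let $w=2\cosh t$, and let $A,B,C$ be the values of $x+1/x$ at $x=\kappa\delta,\ \delta,\ \gamma\delta$. Since $(1+xe^t)(1+xe^{-t})=x(w+x+1/x)$,
$$\varphi_\delta(t)=\text{constant}+\log\frac{w+A}{(w+B)(w+C)}.$$
For $\delta<1/\kappa$, we have $A<C<B$. On $w>-A$, the fraction strictly increases up to
$$w^*=\sqrt{(B-A)(C-A)}-A$$
and strictly decreases afterwards. As $\delta\to0$,
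$$\kappa\delta\,w^*\ \to\ \sqrt{(\kappa-1)(\kappa/\gamma-1)}-1.$$
This limit is positive exactly when $\kappa>1+\gamma$. That is equivalent to $\gamma^2>2$, and so to $\alpha>1/2$. Therefore $w^*\to\infty$, and we define $d(\delta)$ by $2\cosh d(\delta)=w^*$. ■

## 6. Conclusion and Future Research

Every tree logit model with ratios in $(0,1]$ has a rationalizing law with an exact, efficiently computable likelihood for ranked lists. The additive law is tractable when the ratios are at most one half, and is intractable in general when they lie strictly between one half and one.

The two laws agree on first and second choices but are different models of longer lists. We report no experiments, and which law fits such lists better is an empirical question. Two theoretical questions also remain. One is the complexity of approximating additive ranking probabilities on trees of height two above the threshold. The other is the range of ratios for which the walk likelihood of long lists is log-concave.

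## Appendix A: Proof of Theorem 3.2(c)

**Operations.** Let $C$ be a diagonal block of $\mathbf G_j$, and let $C'=C^{\alpha_j}$. Then $C'_{tt}=C_{tt}^{\alpha_j}$. For $s<t$, the identity $CC'=C'C$ gives the recurrence of Parlett (1976):
$$C'_{st}=\frac{C_{st}(C'_{tt}-C'_{ss})+\sum_{s<r<t}(C_{sr}C'_{rt}-C'_{sr}C_{rt})}{C_{tt}-C_{ss}}.$$
The denominators are nonzero within a block.

Let $k_j$ be the number of listed products in the sub-tree of $j$. If $k_j=0$, then $\mathbf G_j=G_j(S)\operatorname{diag}(1,\dots,1,0)$, which we store as a scalar. These nodes cost $O(n)$ in total. Any other node costs $O(k+k_j^3)$. At each depth, there are at most $k$ such nodes and $\sum_jk_j\le k$. Back substitution costs $O(k^2)$, so the total is $O(n+Hk^3)$.

**Precision.** If $G_j(R)\neq0$, induction shows that $\lambda_j\log G_j(R)$ lies between $\min_\ell\mu_\ell$ and $\max_\ell\mu_\ell+\log n$. Hence all nonzero $G_j(R)$, all $\psi_i$ and all $\alpha_j$ lie between $e^{-\mathrm{poly}(\sigma)}$ and $e^{\mathrm{poly}(\sigma)}$. By (7), all matrix entries have absolute value at most $e^{\mathrm{poly}(\sigma)}$. The zero diagonal entries are known from $S$ and $\pi$.

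Call a descent *direct* if it goes to one prescribed leaf and leaves each nest on the way after one descent. Its probability is at least $e^{-\mathrm{poly}(\sigma)}$.

By (7), $G_j(R_t)/G_j(\mathcal N)$ is the probability that a descent from $j$ records a product in $R_t$. Within a block, $(C_{ss}-C_{tt})/G_j(\mathcal N)$ is therefore at least the probability of a direct descent to $\pi_s$. So every divisor has absolute value at least $e^{-\mathrm{poly}(\sigma)}$. Successive direct descents to $\pi_1,\dots,\pi_k$ also show that $p_1\ge e^{-\mathrm{poly}(\sigma)}$.

Each of the polynomially many operations thus magnifies small errors by at most $e^{\mathrm{poly}(\sigma)}$, and $b+\mathrm{poly}(\sigma)$ bits suffice. ■

## Appendix B: Proof of Theorem 4.1

**The likelihood as a power series.** We modify the description of the walk in two ways.

First, after the $m$th descent of a visit to $j$, the customer tosses a coin with probability $1/m$ and otherwise stays. The coin says "leave" with probability $\alpha_j$ and "stay" with probability $\beta_j$.

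Second, a visit to $j$ ends at once, with no toss, if the state is not live for $j$ on entry or after a descent. Further descents from $j$ could not change that state.

Neither modification changes the probability of reaching $k+1$.

A *history* $\omega$ is a finite sequence of random decisions that ends on reaching $k+1$. Its probability is $c_\omega\prod_e\theta_e^{m_e(\omega)}$, where $m_e(\omega)$ counts the uses of coordinate $e$ and $c_\omega>0$ does not depend on $\theta$. We claim that
$$L(\theta)=\sum_\omega c_\omega\prod_e\theta_e^{m_e(\omega)}\tag{10}$$
in a neighborhood of every positive $\theta$ whose groups sum to one.

To prove this, sum the weights of partial histories upward from the leaves. By induction, one descent from a live state of $j$ has weight matrix $[A_j\ \ B_j]$. Staying after each of the first $m$ descents has weight
$$s_m=\prod_{r=1}^m\Big(1-\frac1r+\frac{\beta_j}r\Big).$$
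By (5), $\sum_{m\ge0} s_mz^m=(1-z)^{-\beta_j}$. Integrating gives
$$\sum_{m\ge1}\frac{s_{m-1}z^m}{m}=\frac{1-(1-z)^{1-\beta_j}}{1-\beta_j}.$$
Visits that end in a live state have total weight $\sum_{m\ge1}s_{m-1}(\alpha_j/m)A_j^m$. Visits that end in another state have total weight $\sum_{m\ge0}s_mA_j^mB_j$. These are the two upper blocks in (8). At the root, the total weight is $\sum_{m\ge0}A_{\mathsf{root}}^mB_{\mathsf{root}}$.

When the groups sum to one, $A_j$ is triangular with diagonal entries $1-G_j(R_t)/G_j(\mathcal N)\in[0,1)$. By induction and continuity, its spectral radius remains below one nearby. All the series therefore converge, which proves (10). In particular, $L(\theta)=\mathbb P(\pi\mid S)$ when the groups sum to one.

Differentiating (10) term by term shows that $\theta_e\,\partial\log L/\partial\theta_e$ is the expectation of $m_e(\omega)$ given the observed list, and that it is finite.

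**Positivity.** Each edge lies on the path to a listed product, so its count is positive.

Suppose that some history contains a toss at $j$. Either outcome of that toss can be completed to a history. After "stay," descend directly to the most recently recorded product, which leaves the state unchanged. In either case, then leave all open nests and descend directly to the remaining listed products.

Hence the counts of $\alpha_j$ and $\beta_j$ are both positive or both zero, and the update preserves positivity.

**Improvement.** Write $\theta=\theta^{(s)}$ and $\theta^+=\theta^{(s+1)}$. Jensen's inequality, applied to (10) under the conditional distribution of $\omega$, gives
$$\mathsf{NegLog}(\theta)-\mathsf{NegLog}(\theta^+)\ge\sum_eN_e\log\frac{\theta_e^+}{\theta_e}=\sum_gN_g\,\mathrm{KL}(\theta_g^+\,\|\,\theta_g).$$
The chain rule gives $\nabla_g\mathsf{NegLog}(\theta)=-N_g(\theta_g^+-\theta_g)$. This proves the statement about fixed points, and Pinsker's inequality gives the stated bound.

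**Cost.** The matrices in (8) have the block structure found in the proof of Theorem 3.2, because a descent from $j$ can advance the state only by recording a listed product below $j$. The diagonal entries of $A_j$ within a block remain distinct near $\theta$.

The method of Appendix A therefore evaluates $L$ throughout a neighborhood by one sequence of $O(n+Hk^3)$ operations. Reverse-mode differentiation computes its gradient at a constant multiple of this cost (Griewank and Walther 2008). ■

## Appendix C: Proof of Theorem 5.1

We use four published results.

1. If $Z$ is positive $\alpha$-stable with $\alpha\le1/2$, then $\log Z$ has a log-concave density (Simon 2011).
2. Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa 1973).
3. A log-concave density on $\mathbb R$ with mean zero and variance one is at most $1$ everywhere, and is at least an absolute positive constant on $[-1/9,1/9]$ (Lovász and Vempala 2007, Section 5).
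4. Given a weak membership oracle for a convex body, together with a contained ball and a containing ball, its volume has a fully polynomial randomized approximation scheme (Dyer et al. 1991).

**Part (a).** Discard the shocks of nests with ratio one, which are zero. The remaining $p\le2n$ shocks have joint density $e^{-f(\mathbf y)}$, where $f=\sum_if_i(y_i)$. Each $f_i$ is convex, by result 1 at nests and because $f_\ell(y)=y+e^{-y}$ at leaves.

Up to a null set, the event defining $\mathbb P(\pi\mid S)$ is
$$U_{\pi_1}\ge\dots\ge U_{\pi_k}\ge U_\ell\quad\text{for all unlisted }\ell\in S.\tag{11}$$
These inequalities are linear in $(\boldsymbol\mu,\mathbf y)$, so result 2 proves (a).

**Part (b).** Write $P=\mathbb P(\pi\mid S)$. We reduce its computation to that of a volume.

For each remaining shock, $Y_i+a\xi$ is standard Gumbel for some $a\in[0,1/2]$, with $\xi$ an independent standard Gumbel variable. So $Y_i$ has mean in $[0,1]$ and variance $(1-a^2)\pi^2/6\in[1,2]$. By result 3, $f_i\ge0$ everywhere and $f_i=O(1)$ within $1/9$ of the mean. Restricting to the events $\xi\le0$ and $\xi\ge0$ also gives
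$$\mathbb P\{Y_i\notin[-\log\Lambda,\Lambda]\}\le5e^{-\Lambda}\qquad(\Lambda\ge1).$$

Set each nest shock to its mean. Choose leaf shocks in $[0,\mathrm{poly}(\sigma)]$ so that all inequalities in (11) hold with slack one. On the cube of half-width $1/(9n)$ around this point, (11) holds and $f\le\mathrm{poly}(\sigma)$. Hence $P\ge e^{-\mathrm{poly}(\sigma)}$.

Choose $\Lambda$ and then $\Lambda'\geq 2$, both polynomial in $\sigma$ and $\log(1/\epsilon)$, so that
$$5pe^{-\Lambda}\le\epsilon P,\qquad(2\Lambda)^pe^{-\Lambda'}\le\epsilon P.$$
Take them large enough that the box $[-\log\Lambda,\Lambda]^p$ contains the cube and $f\le\Lambda'/2$ on the cube.

Let $\mathcal C$ be the convex set of points in the box that satisfy (11) and $f\le\Lambda'$. Then
$$(1-2\epsilon)P\le\int_{\mathcal C}e^{-f}\le P.$$
For $m=\lceil\Lambda'^2/\epsilon\rceil$, we have $e^{-f-\epsilon}\le(1-f/m)^m\le e^{-f}$ on $\mathcal C$. Thus $P$ is within a factor $1\pm O(\epsilon)$ of the volume of the convex body
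$$\mathcal K=\big\{(\mathbf y,\mathbf w):\ \mathbf y\in\mathcal C,\ \ \mathbf w\in[0,\,1-f(\mathbf y)/m]^m\big\}.$$
It contains the product of the cube with $[0,1/2]^m$ and has polynomial diameter.

It remains to test membership. The classical series for stable densities (see Simon 2011, Section 3) gives, at a nest with ratio $\alpha$,
$$e^{-f_i(y)}=\sum_{r\ge1}(-1)^{r-1}\frac{\sin(\pi\alpha r)}{\pi\alpha}\,\frac{\Gamma(1+\alpha r)}{r!}\,e^{-ry}.$$
Log-convexity of $\Gamma$ gives $\Gamma(1+\alpha r)\le\sqrt{r!}$. On the box, the $r$th term is therefore at most $r\Lambda^r/\sqrt{r!}$ in absolute value, and $O(\Lambda^2+b)$ terms give error $2^{-b}$.

In polynomial time, we can thus either certify that $f>\Lambda'$ or compute $f$ to any polynomial number of bits. The convex constraints defining $\mathcal K$ have inverse-polynomial slack at a known interior point, so a point that nearly satisfies them is close to $\mathcal K$. This is a weak membership oracle. Result 4 and a rescaling of $\epsilon$ complete the proof. ■

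## Appendix D: Proof of Theorem 5.2

### D.1 Part (a)

Choose $a$ and $a'$ in the sub-trees of different children of $j$, and $b$ in the sub-tree of a sibling of $j$. On subsets of $\{a,a',b\}$, the model is the one used in (9), with utilities divided by $\lambda_{\mathsf{pa}(j)}$. If the log-probability of $(a,a')$ were concave, then $\log F(e^t)$ and $\varphi_\delta$ would be concave. This contradicts Lemma 5.3. ■

### D.2 Encoding Maximum Cut

Maximum cut is APX-hard on graphs $(V,E)$ of maximum degree three (Alimonti and Kann 2000). After deleting isolated vertices, the optimum is at least $|V|/4$. Hence, for some $\eta_0>0$, estimating $\mathsf{MaxCut}$ within $\eta_0|V|$ is NP-hard.

By Lemma 5.3, choose $\delta_1$ and $\delta_2$ with $d:=d(\delta_1)>0$ and $d(\delta_2)>2d$. We may take both to be rational, or both to have rational logarithms. Write $\varphi_1,\varphi_2$ for the corresponding functions, and let
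$$\Delta=\varphi_2(2d)-\varphi_2(0)>0.$$

Add a vertex $0$. For an integer $M\ge1$ and $\mathbf x\in\mathbb R^{V\cup\{0\}}$, define
$$h(\mathbf x)=M\sum_{u\in V}\varphi_1(x_u-x_0)+\sum_{uv\in E}\varphi_2(x_u-x_v),$$
$$h^*=M|V|\varphi_1(d)+|E|\varphi_2(0)+\Delta\cdot\mathsf{MaxCut}.$$

**Lemma D.1 (Rounding)** *For every $\eta>0$, there is an $M$, independent of the graph, such that $h^*\le\sup h\le h^*+\eta|V|$.*

*Proof:* We may assume $x_0=0$. The maximum of $h$ over $\{\pm d\}^V$ is $h^*$.

For general $\mathbf x$, round each $x_u$ to a nearest point $\bar x_u\in\{\pm d\}$. Call $u$ *far* if $|x_u-\bar x_u|\ge\eta/6$. By Lemma 5.3, there is a constant $\tau>0$ such that rounding raises $\varphi_1(x_u)$ by at least $\tau$ at each far vertex. It does not lower $\varphi_1$ at any vertex.

An edge with no far endpoint loses at most $2\eta/3$. These losses total at most $\eta|V|$, because $|E|\le3|V|/2$. Any other edge loses at most $\Delta'=\max\varphi_2-\varphi_2(0)$. If $M\ge3\Delta'/\tau$, the gains at far vertices cover the latter losses. ■

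Fix $\eta=\eta_0\Delta/10$ and the corresponding $M$. It is then NP-hard to estimate $h^*$ within $5\eta|V|$. The real constants in $h^*$ are needed only to a fixed precision.

Expanding $\varphi_1$ and $\varphi_2$ gives
$$h(\mathbf x)=\sum_{r=1}^m\log F\big(\delta_{s_r}e^{x_{u_r}-x_{v_r}}\big),\tag{12}$$
where $u_r\ne v_r$, $s_r\in\{1,2\}$ and $m\le(2M+3)|V|$.

### D.3 Part (b)

Take $\log\delta_1$ and $\log\delta_2$ rational. Repeat each term of (12) $K$ times, for a constant $K$ chosen below, and index the copies by $r=1,\dots,Km$.

The root has one child nest for each $u\in V\cup\{0\}$. For each $r$, place a nest $\{a_r,a_r'\}$ under $u_r$ and a leaf $b_r$ under $v_r$. The tree has height three and $n=3Km$ products. For an integer $D$, set
$$\mu_{a_r}=\mu_{a_r'}=\alpha(\log\delta_{s_r}-rD),\qquad\mu_{b_r}=-\alpha rD.$$
Let $\pi=(a_1,a_1',b_1,a_2,a_2',b_2,\dots)$, and let $\mathcal E$ be the event that $U_{a_r}>U_{a_r'}>U_{b_r}$ for all $r$.

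Condition on the variables $x_u=Y_u/\alpha$ for $u\in V\cup\{0\}$. The triples are then independent. After division by $\alpha$, the utilities of triple $r$ follow the three-product additive model in (9), with $y=\delta_{s_r}e^{x_{u_r}-x_{v_r}}$. Therefore
$$\mathbb P(\mathcal E)=\mathbb E\,e^{Kh(\mathbf x)}\le e^{K(h^*+\eta|V|)}.$$

For a lower bound, let $\bar{\mathbf x}$ encode a maximum cut, with $\bar x_0=0$ and $\bar x_u=\pm d$. Put $\rho=\eta/(8M+12)$. By (12) and the Lipschitz bound, $\|\mathbf x-\bar{\mathbf x}\|_\infty\le\rho$ implies $h(\mathbf x)\ge h^*-\eta|V|$.

The $x_u$ are independent with a common positive density. This event therefore has probability at least $\zeta^{|V|+1}$ for a constant $\zeta\in(0,1)$. Choosing $K\ge2\log(1/\zeta)/\eta$ gives
$$\Big|\frac1K\log\mathbb P(\mathcal E)-h^*\Big|\le2\eta|V|.\tag{13}$$
In particular, $\mathbb P(\mathcal E)\ge e^{-O(n)}$.

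The ranking $\pi$ implies $\mathcal E$. If $\mathcal E$ occurs and $\pi$ does not, then products from two different triples are out of order. Some product then has $|U_\ell-\mu_\ell|\ge\alpha D/2-O(1)$. Each $U_\ell-\mu_\ell$ is standard Gumbel, so this has probability $O(ne^{-\alpha D/2})$. A suitable $D=O(n)$ therefore ensures
$$\tfrac12\,\mathbb P(\mathcal E)\le\mathbb P(\pi\mid\mathcal N)\le\mathbb P(\mathcal E),\qquad\max_\ell|\mu_\ell|=O(n^2).$$

By (13), an approximation within a factor $e^{cn}$ determines $h^*$ within $2\eta|V|+3cm+1$. For $c\le\eta/(6M+9)$ and all large graphs, this is at most $5\eta|V|$. ■

### D.4 Part (c)

We first show that, in the three-product model, the log-probability of $a,a',b$ is Lipschitz in all three utilities. Write $\mathbb P_a$ and $\mathbb P_{a'}$ for the choice probabilities from $\{a,a',b\}$. Differentiating (2) gives
$$g(\boldsymbol\mu):=-\frac{\partial\mathbb P_{a'}}{\partial\mu_a}=\mathbb P_{a'}\Big(\mathbb P_a+\Big(\frac1\alpha-1\Big)\frac{\mathbb P_a}{\mathbb P_a+\mathbb P_{a'}}\Big).$$
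The logarithms of $\mathbb P_a$ and $\mathbb P_{a'}$ have bounded gradients. This property is preserved by positive sums, products and quotients. So $\log g$ is $C$-Lipschitz in the $L^1$ norm, for some $C=C(\alpha)$.

By (3), the probability of the ranking is
$$\int_0^\infty g(\mu_a-t,\mu_{a'},\mu_b)\,dt.$$
Its logarithm is therefore also $C$-Lipschitz.

Now take $\delta_1$ and $\delta_2$ rational. For each $u\in V\cup\{0\}$, place under the root a nest $\{a_u,a_u'\}$ and two leaves $b_{u,1},b_{u,2}$. For each term $(u,v,s)$ of (12), create:

- one observation of the list $(a_u,a_u')$ from $\{a_u,a_u',b_{v,s}\}$;
- $J$ choices from $\{a_u,a_u'\}$, split equally;
- $J$ choices from $\{a_v,b_{v,s}\}$, of which $a_v$ receives the fraction $\delta_s/(1+\delta_s)$.

Here $J$ is a constant that makes all counts integral. Thus $Q=(2J+1)m$.

Put $x_u=\mu_{a_u}$. For each term, define the deviations
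$$z=\mu_{a_u'}-x_u,\qquad z'=\mu_{b_{v,s}}-x_v+\log\delta_s.$$
The pairwise observations contribute a known constant minus $J\chi(z)+J\chi_s(z')$ to the log-likelihood. The fixed functions $\chi,\chi_1,\chi_2$ are convex and non-negative, and vanish only at zero.

The ranked observation contributes at most
$$\log F(\delta_se^{x_u-x_v})+C(|z|+|z'|),$$
with equality when $z=z'=0$. For any $\mathbf x$, all deviations can be set to zero simultaneously.

Let $\rho=\eta/(2C(2M+3))$. By convexity, each of $\chi,\chi_1,\chi_2$ is at least a positive constant times $|z|$ on $|z|\ge\rho$. For a large enough constant $J$, we therefore have $C|z|-J\chi(z)\le C\rho$ for all $z$, and likewise for $\chi_1$ and $\chi_2$.

After subtracting the known constant, the supremum of the total log-likelihood lies between $\sup h$ and
$$\sup h+2C\rho m\le\sup h+\eta|V|.$$
By Lemma D.1, estimating $\inf_{\boldsymbol\mu}\mathsf{NegLog}$ within $c$ determines $h^*$ within $2\eta|V|+cQ$. Since $Q=O(|V|)$, this is NP-hard for a small enough $c>0$. All lists have length at most two, so by (3) the argument applies to every choice of rationalizing laws. ■
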